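# Large Deviations for Dirichlet and Pitman–Yor Posteriors on Polish Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider observations in a Polish space Ω whose empirical measures converge weakly to μ, and a Dirichlet process prior of full support. Ganesh and O'Connell proved a large deviation principle for the posteriors when Ω is compact, and left the general case open. We show that the principle holds on every Polish space in the extended form of Borovkov and Mogulskii, and we give a necessary and sufficient condition for it to hold in the usual form. For iid data, the usual form holds almost surely if Ω is compact or μ has finite support, and fails almost surely otherwise. We prove the same results, with a new explicit rate function, for a class of stable Poisson–Kingman priors that includes the Pitman–Yor and normalized generalized gamma processes. For these priors we assume a diffuse base measure of full support, and a convergence condition on the distinct observations which iid data satisfy.

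## 1 Introduction

Let $\Pi_n$ be Borel probability measures on a metric space, and let $I$ be a lower semicontinuous function from that space to $[0,\infty]$. The *large deviation principle* (LDP) with rate function $I$ asserts that, for every Borel set $B$,

$$-\inf_{B^\circ}I\le\liminf_n\frac1n\log\Pi_n(B)\le\limsup_n\frac1n\log\Pi_n(B)\le-\inf_{\bar B}I .$$

The *extended LDP* of Borovkov and Mogulskii [2] has $-\lim_{\delta\downarrow0}\inf_{B^\delta}I$ as its last term, where $B^\delta$ is the open $\delta$-neighbourhood of $B$. The two upper bounds agree when $\bar B$ is compact. In particular, the two principles are equivalent on a compact space.

Write $\mathcal M_1(\Omega)$ for the probability measures on a Polish space Ω, with the weak topology, and $\nu(f)$ for $\int f\,d\nu$. The relative entropy $H(\mu|\nu)$ equals $\mu(\log d\mu/d\nu)$ if $\mu\ll\nu$, and is infinite otherwise. By Sanov's theorem, the empirical measures of an iid sample from μ have rate function $H(\cdot|\mu)$. Ganesh and O'Connell found that Bayes posteriors have the reversed rate function $H(\mu|\cdot)$, first on finite sets [8] and then for Dirichlet process priors on compact metric spaces [9]. They asked whether the second result holds on every Polish space. They noted that their method gives the upper bound there only for compact sets, and that exponential tightness is not available.

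The later results known to us also assume compactness. They include Feng's annealed LDP for Dirichlet posteriors [6] and the non-asymptotic bounds of Perrault et al. [15]. For the Pitman–Yor process on $[0,1]$, Feng [5] proved an LDP for the prior as its concentration parameter grows. Pitman–Yor posteriors can be inconsistent (James [11]; Jang, Lee and Lee [13]), so $H(\mu|\cdot)$ cannot be their rate function in general.

This paper answers the question of [9], and does so for a larger family of priors. Theorem 1 gives the extended LDP on every Polish space, for Dirichlet priors and for a class of stable Poisson–Kingman priors. It contains the theorem of [9], and for the second class it appears to be new even on $[0,1]$. Theorem 2 determines exactly when the usual LDP holds for these priors. For instance, on the real line, with iid Gaussian data and a Dirichlet prior of full support, there is almost surely no rate function for which it holds.

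Several tools are borrowed. Finite partitions and gamma variables are used as in [9, 5]. Our representation of the posterior combines the subordinator of Pitman and Yor [17, Proposition 21] with the latent variable of James, Lijoi and Prünster [12]. An extended LDP without an LDP was exhibited for Lévy processes with Weibull increments by Bazhba et al. [1]. Gwozdz [10] studies the failure of closed-set bounds in entropic optimal transport, and their connection with the tails of the rate function.

## 2 The LDP

Fix a metric compatible with the topology of Ω. We metrize $\mathcal M_1(\Omega)$ by the Prokhorov distance

$$d_P(\nu,\lambda)=\inf\{\epsilon>0:\nu(A)\le\lambda(A^\epsilon)+\epsilon\text{ for all Borel }A\}.$$

Let $G\in\mathcal M_1(\Omega)$ have support Ω, and let $x_1,x_2,\dots$ be points of Ω. The distinct values among the first $n$ points are $x_1^*,\dots,x^*_{K_n}$, with multiplicities $n_1,\dots,n_{K_n}$. Our priors are indexed by $\sigma\in[0,1)$.

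*Dirichlet priors ($\sigma=0$).* The prior is the Dirichlet process $\mathcal D(\alpha)$, where $\alpha=\theta G$ and $\theta>0$. The measure $G$ may have atoms. By [7], the posterior is

$$\Pi_n=\mathcal D(\beta_n),\qquad \beta_n=\alpha+\sum_{i\le n}\delta_{x_i}.$$

*Stable Poisson–Kingman priors ($0<\sigma<1$); see [16].* Here $G$ is diffuse. Let $\eta=\sum s\,\delta_y$, summed over the points $(s,y)$ of a Poisson process with intensity

$$\Lambda(ds,dy)=\frac{\sigma}{\Gamma(1-\sigma)}s^{-1-\sigma}ds\,G(dy),$$

and let $T=\eta(\Omega)$. Given a measurable $h\ge0$ with $Eh(T)=1$, the prior is the law of $\eta/T$ under the measure $h(T)\,dP$. Put $q=\sigma/(1-\sigma)$. We assume that, for some $\theta>-\sigma$,

$$\log h(t)=o(t^{-q})\ \text{ as }t\downarrow0,\qquad \sup_{t\ge\epsilon}t^\theta h(t)<\infty\ \text{ for every }\epsilon>0. \tag{1}$$

This covers the Pitman–Yor processes, $h(t)\propto t^{-\theta}$, and the normalized generalized gamma processes, $h(t)\propto e^{-ct}$.

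The Mecke formula [14, Theorem 4.4] computes an expected sum over $K$-tuples of distinct Poisson points by inserting $K$ points into the process and integrating them against $\Lambda^{\otimes K}$. Applied to the atoms from which the sample is drawn, it gives the posterior

$$\Pi_n(B)\propto\int E\big[h(T^*)(T^*)^{-n}1_B(\eta^*/T^*)\big]\prod_{j\le K_n}s_j^{n_j-\sigma-1}ds_j, \tag{2}$$

where $\eta^*=\eta+\sum_js_j\delta_{x_j^*}$ and $T^*=\eta^*(\Omega)$. We use this standard version for every data sequence. For these priors we set $\beta_n=\sum_j(n_j-\sigma)\delta_{x_j^*}$.

Our assumption on the data is that, in the sense of weak convergence,

$$L_n:=\frac1n\sum_{i\le n}\delta_{x_i}\to\mu,\qquad\text{and, if }\sigma>0,\qquad\frac1n\sum_{j\le K_n}\delta_{x_j^*}\to\rho . \tag{3}$$

Here μ is a probability measure and ρ is a finite measure, possibly zero. If $\sigma=0$ we put $\rho=0$. Define

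$$\kappa=\rho(\Omega),\qquad\beta=\mu-\sigma\rho,\qquad m=\beta+\sigma\kappa G .$$

Then $\beta_n/n\to\beta$ weakly, $(1-\sigma)\mu\le\beta\le\mu$, and $m$ is a probability measure. Let $\mathcal F$ consist of the positive Borel functions that are bounded away from $0$ and $\infty$. For $f\in\mathcal F$ and a finite non-zero measure ν, set

$$\Phi(f)=\beta(\log f)+\kappa\log G(f^\sigma),\qquad I(\nu)=\sup_{f\in\mathcal F}\{\Phi(f)-\log\nu(f)\}. \tag{4}$$

**Theorem 1** *Let Ω be Polish, let the prior be of either type above, and assume (3). Then $\Pi_n$ satisfies the extended LDP in $(\mathcal M_1(\Omega),d_P)$ with rate function $I$. If $\kappa=0$, and in particular for Dirichlet priors, $I(\nu)=H(\mu|\nu)$.*

Let $S$ be the set of atoms of μ. Consider the following conditions, in which division by zero gives $\infty$.

**(C1)** For every $b<1$, the inequality of measures $\beta_n\ge bn\mu$ holds for all large $n$.

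**(C2)** For some $n$, $\ \sum_{s\in S}\mu(\{s\})/\beta_n(\{s\})<\infty$.

**Theorem 2** *Under the hypotheses of Theorem 1, the following are equivalent.*

*(i) $\Pi_n$ satisfies the LDP in the weak topology with some rate function.*

*(ii) $\Pi_n$ satisfies the LDP in the weak topology with rate function $I$.*

*(iii) Either Ω is compact, or both (C1) and (C2) hold.*

**Corollary:** *Let the prior be of either type above, and let the observations be iid with law μ. Then (3), and hence the extended LDP, holds almost surely. When $\sigma>0$, the measure ρ is the diffuse part of μ. The LDP holds almost surely if Ω is compact or μ has finite support. In all other cases it fails almost surely.*

**Remark:** For deterministic data, the LDP can hold on a non-compact space when μ has infinite support. Take $\Omega=\{1,2,\dots\}$, $\mu(\{j\})=2^{-j}$ and the Dirichlet prior with $\alpha(\{j\})=j^{-2}$. Let $x_{j^2}=j$, and fill the other positions with the ruler sequence $1,2,1,3,1,2,1,4,\dots$. For $j\le\sqrt n$ we have $\beta_n(\{j\})\ge(n-\sqrt n)2^{-j}$. For $j>\sqrt n\ge16$ we have $j^{-2}\ge n2^{-j}$. Thus (3) and (C1) hold, and (C2) holds because $\sum j^22^{-j}<\infty$.

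We next construct random measures that represent the posterior. Put $N=n+\theta$. Write $\mathcal G(a)$ for the gamma law with shape $a$ and scale 1, with $\mathcal G(0)=\delta_0$. Let $\gamma_n$ be a gamma process with shape measure $\beta_n$. It is purely atomic, its masses on disjoint sets are independent, and $\gamma_n(A)\sim\mathcal G(\beta_n(A))$.

If $\sigma>0$, let $(\tau_n,\zeta_n)$ be independent of $\gamma_n$, with $\tau_n\sim\mathcal G(K_n+\theta/\sigma)$. Given $\tau_n$, the measure $\zeta_n$ is built like η, from the intensity $\tau_ne^{-s}\Lambda(ds,dy)$. Set

$$\xi_n=\gamma_n+\zeta_n,\quad R_n=\xi_n(\Omega),\quad\mu_n=\xi_n/R_n,\quad T_n=R_n\tau_n^{-1/\sigma},\quad W_n=T_n^\theta h(T_n).$$

If $\sigma=0$, define $\xi_n,R_n,\mu_n$ in the same way with $\zeta_n=0$, and put $\tau_n=n$ and $T_n=W_n=1$. In both cases, for $t>0$, let

$$D_n(t)=\{n/8\le R_n\le3n,\ \ nt\le\tau_n\le nt+1\}.$$

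A finite Borel partition $\mathcal A$ of Ω is called *regular* if its cells have μ-null boundaries. A cell $A$ is *active* if $G(A)>0$. An inactive cell has empty interior, so it lies within its own boundary and is μ-null. We define $I_{\mathcal A}$ by restricting the supremum in (4) to functions that are constant on each cell.

The theorems rest on six lemmas, which are proved in the appendix.

**Lemma 1** *(a) $\Pi_n(B)=E[W_n1_B(\mu_n)]/EW_n$. Moreover, $R_n\sim\mathcal G(N)$ is independent of $(\mu_n,T_n)$.*

*(b) For every $p\ge1$, $\limsup_n n^{-1}\log EW_n^p\le0$.*

*(c) For every $t>0$, $\log W_n=o(n)$ uniformly on $D_n(t)$.*

**Lemma 2** *For $f\in\mathcal F$, define the measure $\lambda_f=f^{-1}\beta+\sigma\kappa f^{\sigma-1}G/G(f^\sigma)$.*

*(a) $I$ is lower semicontinuous on $\mathcal M_1(\Omega)$. If $\nu\ge c\lambda$ with $c>0$, then $I(\nu)\le I(\lambda)-\log c$. The same bound holds for $I_{\mathcal A}$ if $\nu(A)\ge c\lambda(A)$ for every cell $A$.*

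*(b) On $\mathcal M_1(\Omega)$ we have $I\ge H(m|\cdot)$. If $\kappa=0$, then $I=H(\mu|\cdot)$.*

*(c) $I(\lambda_f)=\Phi(f)$. In particular, $I(m)=0$.*

*(d) Let $\mathcal A$ be regular, and let $\nu\in\mathcal M_1(\Omega)$ charge every active cell. There is an $f\in\mathcal F$, constant on cells, such that $\Phi(f)\le I_{\mathcal A}(\nu)$ and $\lambda_f(A)\le\nu(A)$ for every cell. If $\kappa>0$, then $\lambda_f(A)=\nu(A)$ for every active cell.*

**Lemma 3** *Let $U\subset\mathcal M_1(\Omega)$ be open, with $\inf_UI<r<\infty$. There is a $t>0$ such that, for all large $n$,*

$$P(\mu_n\in U,\ \ n/2\le R_n\le2n,\ \ nt\le\tau_n\le nt+1)\ge e^{-nr}.$$

**Lemma 4** *If $\mathcal A$ is regular and $r\in\mathbb R$, then $\limsup_nn^{-1}\log P(I_{\mathcal A}(\mu_n)\ge r)\le-r$.*

The next lemma takes the place of compactness. A single partition serves all ν, including those that put most of their mass far from the data.

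**Lemma 5** *For every $\delta>0$ there is a regular partition $\mathcal A$ with the following property. For each $\nu\in\mathcal M_1(\Omega)$ there is a $\nu'\in\mathcal M_1(\Omega)$ with $d_P(\nu,\nu')<\delta$ and $I(\nu')\le I_{\mathcal A}(\nu)+\delta$.*

**Lemma 6** *(a) If (C1) and (C2) hold, then $\limsup_nn^{-1}\log Ee^{cnI(\mu_n)}\le0$ for every $c\in(0,1)$.*

*(b) If μ is not purely atomic, or if (C2) fails, then $I(\mu_n)=\infty$ almost surely for every $n$.*

**Proof of Theorem 1:** Lemma 2 shows that $I$ is a rate function and identifies it when $\kappa=0$. Apply Lemma 3 with $U=\mathcal M_1(\Omega)$ and arbitrary $r>0$. Together with Lemma 1(b,c), this gives $EW_n=e^{o(n)}$. Hence, for every Borel set $B$ and every $t>0$,

$$\Pi_n(B)\ge e^{-o(n)}P(\{\mu_n\in B\}\cap D_n(t)). \tag{5}$$

The lower bound follows from (5) and Lemma 3.

By Hölder's inequality, $E[W_n1_B(\mu_n)]\le(EW_n^p)^{1/p}P(\mu_n\in B)^{1-1/p}$. Using Lemma 1(b) and letting $p\to\infty$, we obtain

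$$\limsup_n\frac1n\log\Pi_n(B)\le\limsup_n\frac1n\log P(\mu_n\in B). \tag{6}$$

Fix $\delta>0$ and $r<\inf_{B^\delta}I$, and take $\mathcal A$ from Lemma 5. If $\nu\in B$, then $\nu'\in B^\delta$, so $I_{\mathcal A}(\nu)\ge r-\delta$. By Lemma 4, the right side of (6) is at most $\delta-r$. Letting $r\uparrow\inf_{B^\delta}I$ and then $\delta\downarrow0$ gives the upper bound. ∎

**Proof of Theorem 2:** Clearly (ii) implies (i). Conversely, suppose that the LDP holds with rate function $J$. Apply its lower bound, and the upper bound of Theorem 1, to the open ball of radius δ about ν. This gives $J(\nu)\ge\inf_{\{\nu\}^{2\delta}}I$. By lower semicontinuity $J\ge I$, so the upper bound for closed sets holds with $I$. The lower bound holds by Theorem 1, which proves (ii).

Assume (iii). If Ω is compact, so is $\mathcal M_1(\Omega)$, and Theorem 1 gives (ii). If (C1) and (C2) hold, then Lemma 6(a) and Markov's inequality bound the right side of (6) by $-c\inf_BI$ for every $c\in(0,1)$. Again (ii) follows.

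Now suppose that (iii) fails. Choose distinct points $\omega_j\in\Omega$ with no convergent subsequence. Let $V_k$ be the union, over $j\ge k$, of the open balls of radius $1/j$ about $\omega_j$. Every compact set is disjoint from $V_k$ for large $k$. Put

$$B_k=\{\nu\in\mathcal M_1(\Omega):\ \nu(V_k)\ge1/24,\ \ I(\nu)\ge r\}.$$

We shall find $r'<r\le\infty$, not depending on $k$, such that

$$\text{for every }k,\qquad\Pi_n(B_k)>e^{-nr'}\ \text{ for infinitely many }n. \tag{7}$$

Let us first see why this contradicts (ii). By inner regularity on the Polish space $\mathcal M_1(\Omega)$, there are integers $n(k)\uparrow\infty$ and compact sets $F_k\subset B_k$ with $\Pi_{n(k)}(F_k)\ge e^{-n(k)r'}$. A weakly convergent sequence is tight, so it meets only finitely many of the $F_k$. Therefore $F=\bigcup_kF_k$ is closed. But

$$\limsup_n\frac1n\log\Pi_n(F)\ge-r'>-r\ge-\inf_FI .$$

To prove (7), fix $k$. Take disjoint open subsets $V',V''$ of $V_k$, containing points $\omega',\omega''$ respectively. The open set $U=\{\nu:\nu(V')>1/4,\ \nu(V'')>1/4\}$ contains $(m+\delta_{\omega'}+\delta_{\omega''})/3$, at which $I\le\log3<2$ by Lemma 2. Lemma 3 gives a $t>0$ such that, for large $n$,

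$$P(\mu_n\in U,\ \ n/2\le R_n\le2n,\ \ nt\le\tau_n\le nt+1)\ge e^{-2n}. \tag{8}$$

If μ is not purely atomic, or if (C2) fails, then (5), (8) and Lemma 6(b) give (7) with $r=\infty$ and $r'=3$.

In the remaining case μ is purely atomic and (C1) fails. We claim that (C1) also fails with β in place of μ. This is immediate if $\kappa=0$. Suppose that $\kappa>0$ and that (C1) holds for β. Since $\beta_n$ has finite support, β is carried by a finite set $S_0$. Comparing total masses gives $\beta_n(\Omega\setminus S_0)=o(n)$. Then

$$K_n\le|S_0|+\beta_n(\Omega\setminus S_0)/(1-\sigma)=o(n),$$

which contradicts $\kappa>0$ and proves the claim.

As β is purely atomic, there is a $b\in(0,1)$ such that, for infinitely many $n$, some point $s_n$ satisfies

$$a_n:=\beta_n(\{s_n\})<bnp_n,\qquad p_n:=\beta(\{s_n\}).$$

Consider such an $n$. At least one of $V',V''$ omits $s_n$. The event in (8) is therefore contained in

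$$E_n=\{\xi_n(V_k\setminus\{s_n\})\ge n/8,\ \ \xi_n(\Omega\setminus\{s_n\})\le2n,\ \ nt\le\tau_n\le nt+1\}.$$

Almost surely $\zeta_n(\{s_n\})=0$, so $Z=\xi_n(\{s_n\})$ has law $\mathcal G(a_n)$ and is independent of $E_n$. For a $\mathcal G(a)$ variable, the form of the density gives

$$P(Z\le x)\ge e^{-x}x^a/\Gamma(a+1),\qquad x>0, \tag{9}$$

and this is trivially true when $a=0$. Let $0<r<\infty$ and $z=e^{-(r+3)/p_n}$. Since $\Gamma(a+1)\le n^a$ for $0\le a\le n$,

$$P(Z\le nz)\ge e^{-n}z^{a_n}\ge e^{-n-bn(r+3)} .$$

On $E_n\cap\{Z\le nz\}$, the event $D_n(t)$ occurs, $\mu_n(V_k)\ge1/24$, and $\mu_n(\{s_n\})\le8z$. Bounding the relative entropy below by its value on the partition into $\{s_n\}$ and its complement, we find on this event

$$I(\mu_n)\ge H(m|\mu_n)\ge p_n\log\frac1{8z}-\log2\ge r+3-\log16\ge r .$$

By (5) and (8), $\Pi_n(B_k)>e^{-n(br+7)}$ for infinitely many $n$. Since $b<1$ does not depend on $k$, we may choose $r$ so that $r'=br+7<r$. This proves (7). ∎

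**Proof of the Corollary:** Almost surely $L_n\to\mu$, and the restriction of $L_n$ to $\Omega\setminus S$ converges to the diffuse part of μ. Observations outside $S$ are almost surely distinct. For every finite $S'\subset S$, the number of distinct observations in $S$ is at most $|S'|+nL_n(S\setminus S')$. This number is therefore $o(n)$, which proves (3) and identifies ρ.

If μ has finite support, the strong law gives (C1) and (C2). If μ is not purely atomic, (C1) fails because the diffuse part of $\beta_n$ does not depend on $n$.

Finally, suppose that μ has infinitely many atoms $s_j$, and put $l_j=\lceil1/\mu(\{s_j\})\rceil$. Let $E_j$ be the event that $s_j$ is absent from the first $l_j$ observations. Then $P(E_j)\to e^{-1}$, so $\limsup_jE_j$ has positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. On $E_j$, the mass $\beta_{l_j}(\{s_j\})$ equals $\alpha(\{s_j\})$ if $\sigma=0$, and vanishes otherwise. These values tend to zero, whereas $l_j\mu(\{s_j\})\ge1$. Thus (C1) fails almost surely. Theorem 2 now gives the result in each case. ∎

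By Lemma 2, $m$ is the only zero of $I$. For iid data from a diffuse law, $m=(1-\sigma)\mu+\sigma G$, which is the posterior limit found in [11] for the Pitman–Yor process. The rate function is then

$$I(\nu)=\sup_{f\in\mathcal F}\big\{(1-\sigma)\mu(\log f)+\log G(f^\sigma)-\log\nu(f)\big\}.$$

The first term comes from the weights of the observed points. The second comes from the unobserved points, and has the form found by Feng [5] for the prior.

## 3 Conclusion

The theorem of [9] extends to every Polish space when its upper bound is stated with shrinking neighbourhoods. When it is stated with closures, it extends to a non-compact space exactly under (C1) and (C2). The reason is that the posterior can move a fixed fraction of its mass to any remote region at bounded exponential cost. Compact sets adapted to different sample sizes can then be placed so far apart that their union is closed.

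Both conclusions hold, with the rate function (4), for stable Poisson–Kingman priors satisfying (1) and data satisfying (3). We have not treated functions $h$ that violate (1), base measures with atoms when $\sigma>0$, or topologies stronger than the weak one.

## A Proofs

Two elementary facts will be used more than once. First, if $Z\sim\mathcal G(a)$ with $a>0$, and $x>-a$, then

$$\log EZ^x=\int_0^x\psi(a+u)\,du,\qquad\text{where}\quad \log y-\frac1y\le\psi(y)\le\log y\quad(y>0). \tag{10}$$

Here $\psi=\Gamma'/\Gamma$.

Second, let λ be a finite measure and let $\epsilon>0$. There is a partition $A_0,\dots,A_k$ of Ω with λ-null boundaries, such that $\lambda(A_0)\le\epsilon$ and $A_1,\dots,A_k$ have diameter less than ε. To construct it, cover Ω by countably many small balls with λ-null boundaries, make them disjoint, and collect all but finitely many of the resulting sets into $A_0$. We call this a $(\lambda,\epsilon)$-partition.

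**Proof of Lemma 1:** For $\sigma=0$, part (a) is the usual gamma representation of the Dirichlet process [7], and (b) and (c) are trivial. Let $\sigma>0$.

(a) For measurable $\varphi\ge0$, put

$$Q(\varphi)=\int E\big[\varphi(\eta^*/T^*,T^*)(T^*)^{-N}\big]\prod_js_j^{n_j-\sigma-1}ds_j .$$

For measurable $\chi\ge0$, the substitution $r=uT^*$ shows that $Q(\varphi)\int_0^\infty\chi(r)r^{N-1}e^{-r}dr$ equals

$$\int_0^\infty u^{N-1}\int E\big[\chi(uT^*)\,\varphi(\eta^*/T^*,T^*)\,e^{-uT^*}\big]\prod_js_j^{n_j-\sigma-1}ds_j\,du .$$

Now substitute $z_j=us_j$ and $\tau=u^\sigma$. The measure $u\eta$ is built from the intensity $\tau\Lambda$. Weighting its law by $e^{-uT}$ gives $e^{-\tau}$ times the law built from $\tau e^{-s}\Lambda$. The variables $(\tau,z_j)$ are then integrated against

$$\sigma^{-1}\tau^{K_n+\theta/\sigma-1}e^{-\tau}d\tau\prod_jz_j^{n_j-\sigma-1}e^{-z_j}dz_j .$$

Thus the expression is a finite positive constant times $E[\chi(R_n)\varphi(\mu_n,T_n)]$. It follows that $R_n\sim\mathcal G(N)$ is independent of $(\mu_n,T_n)$, and that the law of this pair is proportional to $Q$. Since $h(t)t^{-n}=t^\theta h(t)\,t^{-N}$, the formula for $\Pi_n$ follows from (2).

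(b) Put $Y=T_n^{-q}$. Then $R_n^qY=\tau_n^{1+q}$, and $R_n$ is independent of $Y$. For $Z\sim\mathcal G(a)$ and $x\ge0$, (10) gives $EZ^x\le(a+x)^x$. If $a\ge1$, it also gives $EZ^x\ge e^{-2x}(a+x)^x$, since $a+u\ge(a+x)u/x$ for $0<u\le x$. Hence there is a constant $C$ such that, for all large $n$ and all integers $j\ge0$,

$$EY^j=\frac{E\tau_n^{(1+q)j}}{ER_n^{qj}}\le C^j(n+j)^j\le C^jj!\,e^{n+j}.$$

With $c=1/(2eC)$, summing the exponential series gives $Ee^{cY}\le2e^n$. By (1), $W_n\le C_\epsilon e^{\epsilon Y}$ for every $\epsilon>0$. When $p\epsilon\le c$, Jensen's inequality yields $EW_n^p\le C_\epsilon^p(2e^n)^{p\epsilon/c}$. As ε is arbitrary, (b) follows.

(c) On $D_n(t)$, the variable $T_n$ lies between two positive constant multiples of $n^{1-1/\sigma}=n^{-1/q}$. The claim follows from the first condition in (1). ∎

**Proof of Lemma 2:** (a) Any $f\in\mathcal F$ can be approximated in $L^1(\beta+G+\nu)$ by continuous functions with the same bounds. The supremum in (4) may therefore be restricted to continuous $f$, which gives lower semicontinuity. The other assertions follow directly from (4).

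(b) The Donsker–Varadhan formula [4, Lemma 1.4.3] states that $H(m|\nu)=\sup_{f\in\mathcal F}\{m(\log f)-\log\nu(f)\}$. Jensen's inequality gives $\Phi(f)\ge m(\log f)$. If $\kappa=0$, equality holds and $m=\mu$.

(c) Let $G_f=f^\sigma G/G(f^\sigma)$. For $\varphi\in\mathcal F$, Jensen's inequality and $\log x\le x-1$ give

$$\begin{aligned}\Phi(\varphi)-\Phi(f)&=\beta(\log(\varphi/f))+\kappa\log G_f((\varphi/f)^\sigma)\\&\le\beta(\varphi/f-1)+\sigma\kappa\,G_f(\varphi/f-1)=\lambda_f(\varphi)-1 .\end{aligned}$$

Since $\Phi(c\varphi)=\Phi(\varphi)+\log c$, we may impose $\lambda_f(\varphi)=1$ when computing $I(\lambda_f)$. Thus $I(\lambda_f)\le\Phi(f)$. The choice $\varphi=f$ gives equality, as $\lambda_f(f)=1$. Finally, $\lambda_1=m$ and $\Phi(1)=0$.

(d) If $\kappa=0$, put $f=\mu(A)/\nu(A)$ on each cell with $\mu(A)>0$. Then $\lambda_f(A)=\nu(A)$ for these cells.

If $\kappa>0$, let $A_i$ run over the active cells, and maximize

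$$\sum_i\beta(A_i)\log f_i+\kappa\log\sum_iG(A_i)f_i^\sigma-\sum_i\nu(A_i)f_i$$

over vectors with $f_i\ge0$, taking $0\log0=0$. This function is upper semicontinuous and tends to $-\infty$ as $\max_if_i\to\infty$, so it attains a finite maximum. If a maximizer had $f_i=0$, then $\beta(A_i)=0$, and the right derivative in $f_i$ would be $+\infty$ because $0<\sigma<1$. Hence all $f_i$ are positive. The stationarity equations are exactly $\lambda_f(A_i)=\nu(A_i)$.

In either case, give $f$ any positive value on the remaining cells. These cells are $\lambda_f$-null, and the value chosen affects neither $\Phi(f)$ nor $\lambda_f$. As that value tends to zero, $\nu(f)\to\lambda_f(f)=1$. Therefore $\Phi(f)\le I_{\mathcal A}(\nu)$. ∎

**Proof of Lemma 3:** Choose $\nu\in U$ with $I(\nu)<r$. By Lemma 2(a), we may mix ν with a small multiple of $G$, and so assume $G\ll\nu$. Choose δ so that $U$ contains the closed ball of radius $2\delta$ about ν. Take a $(\mu+\nu,\delta)$-partition, and write

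$$y_i=\nu(A_i),\qquad p_i=\beta(A_i),\qquad g_i=G(A_i).$$

Then $\beta_n(A_i)/n\to p_i$. Active cells have $y_i>0$, and inactive cells have $y_i=p_i=0$. Every $\lambda\in\mathcal M_1(\Omega)$ satisfies $d_P(\nu,\lambda)\le\delta+\sum_i|\lambda(A_i)-y_i|$. It therefore suffices to find $t>0$ and $J<r$ such that, for every $\epsilon>0$,

$$P\big(\max_i|\xi_n(A_i)/n-y_i|<2\epsilon,\ \ nt\le\tau_n\le nt+1\big)\ge e^{-nJ-o(n)}. \tag{11}$$

Put $\ell(a,x)=x-a+a\log(a/x)$. Suppose that $Z_n\sim\mathcal G(a_n)$, with $a_n/n\to a\ge0$ and $\liminf a_n>0$. For $x>0$, Stirling's formula applied to the density gives

$$P(nx\le Z_n\le nx+1)=e^{-n\ell(a,x)+o(n)}. \tag{12}$$

Also, if $p_i=0$, then $\gamma_n(A_i)/n\to0$ in probability.

Suppose that $\sigma=0$. On each active cell $\beta_n(A_i)\ge\alpha(A_i)>0$, so (12) applies with $x=y_i$. By independence, (11) holds with $t=1$ and $J=\sum_{p_i>0}p_i\log(p_i/y_i)\le H(\mu|\nu)<r$.

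Now let $\sigma>0$. We shall choose $t>0$ and a decomposition $y_i=u_i+v_i$ of the following form. We require $u_i>0$ when $p_i>0$, and $u_i=0$ otherwise. We also require

$$v_i=\sigma tg_if_i^{\sigma-1},$$

where $f\in\mathcal F$ takes the value $f_i$ on $A_i$. By (12),

$$P\big(\max_i|\gamma_n(A_i)/n-u_i|<\epsilon,\ \ nt\le\tau_n\le nt+1\big)\ge\exp\Big\{-n\sum_{p_i>0}\ell(p_i,u_i)-n\ell(\kappa,t)-o(n)\Big\}.$$

Condition on a value of $\tau_n$ in $[nt,nt+1]$. The exponential formula for Poisson processes gives

$$E\big[e^{\zeta_n(1-f)}\,\big|\,\tau_n\big]=e^{\tau_n(1-G(f^\sigma))}. \tag{13}$$

Tilt the conditional law by $e^{\zeta_n(1-f)}$, normalized by (13). The intensity becomes $\tau_ne^{-sf(y)}\Lambda(ds,dy)$. Under the tilted law, $\zeta_n(A_i)$ has mean $\sigma\tau_ng_if_i^{\sigma-1}=nv_i+O(1)$ and variance $O(n)$. By Chebyshev's inequality, the event $\{\max_i|\zeta_n(A_i)-nv_i|\le n^{2/3}\}$ has tilted probability at least $1/2$ for large $n$. Its original conditional probability is thus at least

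$$\exp\Big\{-n\Big[\sum_iv_i(1-f_i)-t+tG(f^\sigma)\Big]-o(n)\Big\},$$

uniformly over these values of $\tau_n$. Multiply the two estimates, and use $\sum_i(u_i+v_i)=1$, $\sum_ip_i=1-\sigma\kappa$ and $\sum_iv_if_i=\sigma tG(f^\sigma)$. We obtain (11) with

$$J=\sum_{p_i>0}p_i\log\frac{p_i}{u_i}+\kappa\log\frac\kappa t+(1-\sigma)\big(tG(f^\sigma)-\kappa\big).$$

If $\kappa>0$, take $f$ from Lemma 2(d), and put $u_i=p_i/f_i$ and $t=\kappa/G(f^\sigma)$. Then $u_i+v_i=\lambda_f(A_i)=y_i$, and $J=\Phi(f)\le I(\nu)<r$.

If $\kappa=0$, fix $c\in(0,1)$ and put $u_i=cy_i$ whenever $p_i>0$. On active cells $v_i=y_i-u_i$ is positive, and we set $f_i=(\sigma tg_i/v_i)^{1/(1-\sigma)}$. On the other cells set $f_i=1$. Then

$$J\le H(\mu|\nu)-\log c+(1-\sigma)tG(f^\sigma).$$

This is less than $r$ if we first take $c$ close to 1 and then take $t$ small. ∎

**Proof of Lemma 4:** For $f\in\mathcal F$, we have $Ee^{\gamma_n(1-f)}=e^{-\beta_n(\log f)}$. Combining this with (13) and Lemma 1(a) gives

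$$E\,\mu_n(f)^{-N}=Ee^{R_n(1-\mu_n(f))}=e^{-\beta_n(\log f)}\,G(f^\sigma)^{-K_n-\theta/\sigma}.$$

When $\sigma=0$ the last factor is absent, and this is the Cifarelli–Regazzini identity [3]. If $f$ is constant on the cells of a regular partition, the right side is $e^{-n\Phi(f)+o(n)}$. For any real $r'$, Markov's inequality then gives

$$P\big(\Phi(f)-\log\mu_n(f)>r'\big)\le e^{-nr'+o(n)}. \tag{14}$$

Regard $I_{\mathcal A}$ as a function on the simplex of cell masses. If $y^{(j)}\to y$ and $0<c<1$, then $y^{(j)}\ge cy$ eventually. By Lemma 2(a), $I_{\mathcal A}$ is therefore upper semicontinuous, and $\{I_{\mathcal A}\ge r\}$ is compact. For $r'<r$, this set is covered by finitely many open sets of the form $\{y:\Phi(f)-\log\sum_iy_if_i>r'\}$. Apply (14) to each of them and let $r'\uparrow r$. ∎

**Proof of Lemma 5:** Let $0<\epsilon<1/e$, and let $\mathcal A$ be a $(\mu+G,\epsilon)$-partition. Put $p_0=\beta(A_0)$ and $g_0=G(A_0)$, so that $p_0+g_0\le\epsilon$. Given ν, apply Lemma 2(d) to $\tilde\nu=(1-\epsilon)\nu+\epsilon G$. We get a function $f$ with

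$$\Phi(f)\le I_{\mathcal A}(\nu)-\log(1-\epsilon),\qquad\lambda_f(A_i)\le\tilde\nu(A_i)\ \text{ for all }i .$$

The cell $A_0$ may have large diameter, so we can move only a little mass within it. For this reason we replace $f$ by the function $f'$ which equals $\max(f,1)$ on $A_0$ and $f$ elsewhere.

Since $\lambda_f(\Omega)\le1$, the value of $f$ on $A_0$ is at least $p_0$. If $\kappa>0$, the same bound and Jensen's inequality give

$$1\ge\sigma\kappa\,\frac{G(f^{\sigma-1})}{G(f^\sigma)}\ge\sigma\kappa\,G(f^\sigma)^{-1/\sigma},$$

so $G(f^\sigma)\ge(\sigma\kappa)^\sigma\ge\sigma\kappa$. Also $0\le G(f'^\sigma)-G(f^\sigma)\le g_0$. It follows that

$$\Phi(f')-\Phi(f)\le p_0\log\frac1{p_0}+\frac{\kappa g_0}{G(f^\sigma)}\le\epsilon\log\frac1\epsilon+C\epsilon ,$$

where $C=1/\sigma$ if $\kappa>0$, and $C=0$ otherwise. The same inequalities give

$$a:=\lambda_{f'}(A_0)\le p_0+g_0\le\epsilon,\qquad\lambda_{f'}(A_i)\le\lambda_f(A_i)\le\tilde\nu(A_i)\quad(i\ge1).$$

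Define a probability measure $\hat\nu$ as follows. On $A_0$ it coincides with $\tilde\nu$. On each $A_i$ with $i\ge1$, it is $\lambda_{f'}$ plus the non-negative multiple of $\tilde\nu|_{A_i}$ that makes its mass $\tilde\nu(A_i)$. Mass has been rearranged only within cells of diameter less than ε, so $d_P(\hat\nu,\tilde\nu)\le\epsilon$. Finally, put

$$\nu'=\frac{\hat\nu+\lambda_{f'}|_{A_0}}{1+a}.$$

As $d_P$ is bounded by the total variation distance, $d_P(\nu,\nu')\le3\epsilon$. As $\nu'\ge\lambda_{f'}/(1+a)$, Lemma 2(a,c) gives

$$I(\nu')\le\Phi(f')+\epsilon\le I_{\mathcal A}(\nu)-\log(1-\epsilon)+\epsilon\log\frac1\epsilon+(C+1)\epsilon .$$

The error terms do not depend on ν, and they tend to zero with ε. ∎

**Proof of Lemma 6:** For $s\in S$, write $p_s=\mu(\{s\})$, $a_s=\beta_n(\{s\})$ and $Z_s=\xi_n(\{s\})$. The $Z_s$ are independent, with laws $\mathcal G(a_s)$. If μ is purely atomic, then

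$$H(\mu|\mu_n)=\log R_n+\sum_{s\in S}p_s\log(p_s/Z_s). \tag{15}$$

The negative part of the term indexed by $s$ is at most $Z_s$, so the series is well defined in $(-\infty,\infty]$.

(a) Condition (C1) forces μ to be purely atomic. It also gives $\beta\ge\mu$, so $\kappa=0$ and $I=H(\mu|\cdot)$. Fix $b\in(c,1)$ and put $t=cn$. For large $n$, we have $N\ge bn$ and $a_s\ge bnp_s$ for all $s$. By (10),

$$\begin{aligned}\log E(p_s/Z_s)^{tp_s}&\le p_s\int_0^t\Big[-\log\Big(\frac{a_s}{p_s}-u\Big)+\frac1{a_s-up_s}\Big]du\\&\le-p_s\int_0^t\log(bn-u)\,du+\frac t{1-c/b}\,\frac{p_s}{a_s},\end{aligned}$$

while $\log ER_n^{-t}\ge-\int_0^t\log(N-u)\,du$. Since $R_n$ and $\mu_n$ are independent, (15) gives

$$Ee^{tI(\mu_n)}\;ER_n^{-t}=E\prod_{s\in S}(p_s/Z_s)^{tp_s}.$$

Apply Fatou's lemma along finite sets increasing to $S$. As $(N-u)/(bn-u)$ is non-decreasing in $u$, we obtain

$$\frac1n\log Ee^{cnI(\mu_n)}\le c\log\frac{N-cn}{(b-c)n}+\frac c{1-c/b}\sum_{s\in S}\frac{p_s}{a_s}.$$

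Each ratio $p_s/a_s$ decreases to zero as $n\to\infty$. By (C2) and dominated convergence, their sum tends to zero. The upper limit of the left side is thus at most $c\log\frac{1-c}{b-c}$. Letting $b\uparrow1$ proves (a).

(b) Recall that $I\ge H(m|\cdot)$, that $m\ge(1-\sigma)\mu$, and that $\mu_n$ is purely atomic. If μ is not purely atomic, or if some $a_s$ vanishes, then almost surely $m\not\ll\mu_n$, and so $I(\mu_n)=\infty$.

In the remaining case, μ is purely atomic, all $a_s$ are positive, and $\sum_sp_s/a_s=\infty$. Then $S$ is infinite, so $\beta_n$ has infinitely many atoms. Hence $\sigma=0$ and $I=H(\mu|\cdot)$. Let

$$S'=\{s\in S:\ a_s\le1,\ a_s^2\le p_s\}.$$

Outside $S'$ we have $p_s/a_s\le p_s+a_s$, which is summable. Therefore $\sum_{s\in S'}p_s/a_s=\infty$.

For $s\in S'$, let $E_s=\{Z_s\le p_se^{-1/a_s}\}$. These events are independent, and (9) gives

$$P(E_s)\ge e^{-2}p_s^{a_s}\ge e^{-2}a_s^{2a_s}\ge e^{-3}.$$

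The variable $X=\sum_{s\in S'}(p_s/a_s)1_{E_s}$ consequently satisfies

$$Ee^{-X}\le\prod_{s\in S'}\big[1-e^{-3}(1-e^{-p_s/a_s})\big]=0 .$$

Thus $X=\infty$ almost surely. The positive parts of the terms of the series in (15) sum to at least $X$, so $I(\mu_n)=\infty$ almost surely. ∎
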